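# Limits of perfect learning from dense patterns by binary perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perceptron with $N$ binary weights cannot be identified from fewer than $N$ labels. Orthogonalizing random patterns is predicted to lower the critical pattern ratio from $1.245$ to $1.101$. We ask whether a better choice of patterns can bring it down to $1$. For a uniformly random teacher and patterns fixed in advance, we prove that the ratio exceeds $1.02$ whenever every entry of every normalized pattern is below an absolute constant. No assumption is made on the spectrum or the singular vectors of the pattern matrix. We also prove that, for arbitrary patterns fixed in advance, the ratio $1$ can be approached only if almost all labels are close to functions of a bounded number of weights.

## 1. Introduction

A perceptron with binary weights exhibits perfect learning: once the ratio $\alpha=p/N$ of examples to weights passes a critical value, the labels determine the teacher. For independent Gaussian patterns, Györgyi [1] located this transition at $\alpha\simeq1.245$, and the underlying free energy formula was proved in [2]. Shinzato and Kabashima [3] extended the replica analysis to pattern matrices with Haar distributed singular vectors. They found that orthogonalization lowers the critical ratio to about $1.101$, and conjectured that the corresponding spectrum is optimal.

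This removes more than half of the distance to the counting bound $\alpha=1$, and it is natural to ask whether the rest can be removed too. Coordinate vectors attain the bound by reading the weights one at a time. The question therefore concerns *dense* patterns, in which no weight is singled out. These include the patterns of [3] and, for large $N$, all $\pm1$ patterns.

Later studies treat the effect of the spectrum on message passing algorithms, again for Haar singular vectors [4, 5]. An optimum over all matrices is known for Gaussian weights and a linear decoder [6]. Exact learning of perceptrons with small integer weights from queries has been studied in the worst case [7]. We know of no lower bound beyond $\alpha\ge1$ for a typical binary teacher and arbitrary dense patterns.

We show that sufficiently dense patterns, fixed in advance, require $\alpha>1.02$ (theorem 1). We then show that any fixed design approaching $\alpha=1$ must be essentially local (theorem 2).

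Both results have the same cause. Reversing one weight translates a suitable linear statistic of the labels by a predictable amount. A periodic function of this statistic estimates the weight while having no mean response to any single label. The labels can therefore be predicted from one another, so they cannot each carry a full bit.

Several ingredients are borrowed. Integrating predictability over a noise level is the area method of coding theory [8]. Estimators with zero mean response are used in orthogonal message passing [9], and reduction modulo a lattice is familiar from channel coding [10]. Theorem 2 rests on the simplest case of Cramér's theorem [11]: a Gaussian variable has no independent two-valued summand.

Section 2 fixes the model, section 3 contains the proofs, and section 4 applies the results and tests their hypotheses. Section 5 is a summary.

## 2. Model definition

The teacher $w$ is uniform on $\{\pm1\}^N$. The pattern matrix $X$ is a deterministic $p\times N$ matrix with nonzero rows, and the labels are
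$$y_\mu={\rm sgn}(z_\mu),\qquad z=Xw,\qquad {\rm sgn}(0)=-1 .$$
Rescaling a row by a positive number changes nothing. We call $X$ **$\varepsilon$-dense** if $|X_{\mu i}|\le\varepsilon$ for all $\mu,i$ when the rows are scaled to unit length.

Let $H$ denote Shannon entropy in nats. The mutual information and the posterior entropy per weight are
$$\Phi=H(y)/N,\qquad S=\log2-\Phi .$$
By Fano's inequality, perfect learning requires $S\to0$. This is so even if we only ask that the expected fraction of wrongly inferred weights vanish. The *deficit* $p\log2-H(y)$ cannot increase when labels are deleted.

We write $\|M\|$, $\|M\|_2$ and $\|M\|_1$ for the operator, Frobenius and trace norms. The Frobenius inner product is $\langle\cdot,\cdot\rangle$ and the entrywise product is $\circ$. Finally,
$$\theta=2/\pi,\qquad \partial_ig=\tfrac12\big(g|_{w_i=1}-g|_{w_i=-1}\big).$$

## 3. Analytical scheme

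### 3.1. Response to the reversal of one weight

We work along a sequence of designs with $N\to\infty$, $p\le2N$ and $\varepsilon\to0$. Suppose that the positions in each row are divided into a *head* and a *tail*, and that after rescaling the row
$$z_\mu=h_\mu+\sum_iF_{\mu i}w_i,\qquad \sum_iF_{\mu i}^2=1,\qquad |F_{\mu i}|\le\varepsilon. \tag{1}$$
Here $h_\mu$ is the contribution of the head, and $F$ vanishes on head positions. For $\varepsilon$-dense designs the heads are empty and $F=X$.

Put $\eta=\varepsilon^{1/4}$, and define
$$\sigma(t)=\max\{-1,\min\{1,t/\eta\}\},\qquad s_\mu=\mathbf 1\{|z_\mu|<\eta\}.$$
Thus $s$ marks the examples with small margin. By the Berry–Esseen theorem, applied conditionally on the head, $z_\mu$ lies in any interval of length $l$ with probability $O(l+\varepsilon)$. The same theorem gives, uniformly in $\mu$,
$$\mathbb Es_\mu/\eta=\lambda_\mu+o(1),\qquad \lambda_\mu=\sqrt\theta\;\mathbb Ee^{-h_\mu^2/2}. \tag{2}$$
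Consequently
$$H(s)=o(N),\qquad \mathbb E|y-\sigma(z)|^2=O(\eta N). \tag{3}$$
For a tail position $i$ we also have
$$\mathbb E\big|\partial_i\sigma(z_\mu)-F_{\mu i}s_\mu/\eta\big|=O(\varepsilon/\eta)\,|F_{\mu i}|,\qquad \mathbb E|\partial_is_\mu|=O(\varepsilon), \tag{4}$$
because both integrands vanish unless $z_\mu$ is within $2\varepsilon$ of $\pm\eta$.

Fix $\rho\in[0,1]$. Let $\tilde y_\mu=\zeta_\mu y_\mu$, where the $\zeta_\mu$ are independent signs of mean $\rho$, independent of $w$. For a deterministic $p\times N$ matrix $Q$, define
$$T_i=\sum_\mu Q_{\mu i}\tilde y_\mu,\qquad T_i'=\sum_\mu Q_{\mu i}\zeta_\mu\sigma(z_\mu),\qquad a_i=\frac\rho\eta\sum_\mu Q_{\mu i}F_{\mu i}s_\mu .$$
Write $T_i'=b_iw_i+R_i$, where $b_i=\partial_iT_i'$ and $R_i$ do not depend on $w_i$. We call $g(t,a)$ *antiperiodic* if $g(t+2a,a)=-g(t,a)$. For such a function, $g(T_i',b_i)$ is exactly odd in $w_i$.

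**Lemma 1.** *Suppose that $\|Q\|_2^2=O(N)$, $\eta\|Q\|^2\to0$ and $\mathbb E|T|^2=O(N)$. Suppose also that the squares of the entries of $Q$ in head positions sum to $o(N)$. Then*
$$\mathbb E|T-T'|^2=o(N),\qquad \sum_i\mathbb E|a_i-b_i|=o(N),\qquad \sum_i\mathbb Eb_i^2=O(N).$$
*For every bounded continuous $g$, moreover, $\sum_i\mathbb E|g(T_i,a_i)-g(T_i',b_i)|=o(N)$.*

*Proof.* The first claim follows from (3), and the third from $\mathbb Eb_i^2\le\mathbb ET_i'^2$.

For the second, write $b_i=\sum_\mu Q_{\mu i}\zeta_\mu\partial_i\sigma(z_\mu)$. Since $\sigma(z_\mu)$ is monotone in each weight, $\mathbb E|\partial_i\sigma(z_\mu)|=|\mathbb E\sigma(z_\mu)w_i|$. By Bessel's inequality the squares of these numbers sum to at most $1$ in each row. Cauchy–Schwarz then shows that head positions contribute $o(N)$ to $\sum_i\mathbb E|a_i-b_i|$.

In tail positions, (4) lets us replace $\partial_i\sigma(z_\mu)$ by $F_{\mu i}s_\mu/\eta$ at total cost $O(N\varepsilon/\eta)$. Replacing $\zeta_\mu$ by $\rho$ then costs at most $\eta^{-1}\sum_i(\sum_\mu Q_{\mu i}^2F_{\mu i}^2)^{1/2}=O(N\varepsilon/\eta)$.

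For a uniformly random index $i$, the pair $(T_i',b_i)$ is therefore tight, and its distance from $(T_i,a_i)$ tends to zero in probability. This gives the last claim. ∎

### 3.2. Entropy and predictability of labels

We condition on $s$, which changes the deficit by only $o(N)$, by (3). When rows are deleted below, their marks are kept in $s$. Define
$$m_\mu=\mathbb E\big[\tilde y_\mu\,\big|\,(\tilde y_\nu)_{\nu\ne\mu},s\big],\qquad r_\mu(\rho)=\mathbb Em_\mu^2,\qquad \tau=\theta\rho^2 .$$
Jensen's inequality gives $r_\mu(\rho)\le\rho^2r_\mu(1)$.

For $0<\rho<1$, the law $P_\rho$ of $\tilde y$ given $s$ satisfies
$$\rho\,\partial_\rho P_\rho(u)=\tfrac12\sum_\mu\big[P_\rho(u)-P_\rho(u^\mu)\big],$$
where $u^\mu$ is $u$ with coordinate $\mu$ reversed. Multiplying by $\log P_\rho(u)$, summing over $u$ and averaging over $s$ yields
$$-\rho\,\partial_\rho H(\tilde y|s)=\sum_\mu\mathbb E[m_\mu\,{\rm artanh}\,m_\mu]\ge\sum_\mu r_\mu .$$
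Hence
$$p\log2-H(y|s)\ \ge\ \int_0^\theta\frac{d\tau}{2\tau}\sum_\mu r_\mu . \tag{5}$$
We bound the integrand by a periodic predictor for large $\tau$ and by a linear predictor for small $\tau$. In sections 3.3–3.5 the heads are empty and $X$ has unit rows.

### 3.3. A periodic predictor

**Lemma 2.** *Fix $\rho$. If $\|Q\|\le1$ and $r_\mu\le\tau/3$ for all $\mu$, then*
$$\sum_\mu r_\mu\ \ge\ 2\tau\Big(2\langle Q,X\rangle-N-\tfrac13\|Q-X\|_2^2\Big)-p-o(N). \tag{6}$$

For a square orthogonal $X=Q$, the right side is $(2\tau-1)N-o(N)$. The method thus works because $2/\pi>1/2$.

*Proof.* The hypotheses of lemma 1 hold, since $|T|^2\le p$.

*Step 1: construction and error.* Let $\Lambda$ be the triangular wave with $\Lambda(t)=t$ on $[-1,1]$ and $\Lambda(t+2)=-\Lambda(t)$. Put $f_0(t,a)=a\Lambda(t/a)$ and $f_0(t,0)=0$. This function is continuous, antiperiodic, $1$-Lipschitz in $t$, and bounded in modulus by $\min\{|t|,|a|\}$.

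For $t=bw_i+R$ and $b\ne0$, we have $f_0(t,b)=bw_i[1-{\rm dist}(R/b,4\mathbb Z)]$. Averaging over $w_i$ gives
$$\mathbb E_{w_i}\big[2tf_0-f_0^2\big]=b^2\big[1-{\rm dist}(R/b,4\mathbb Z)^2\big]\ge b^2-R^2. \tag{7}$$
The inequality is trivial for $b=0$.

Fix $L\ge1$ and a continuous, compactly supported $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-L,L]$. Obtain $f$ by convolving $\chi(a)f_0(t,a)$ in $t$ with a smooth probability density on $[-1/L,1/L]$. Then $f$ and $f'=\partial f/\partial t$ are bounded, continuous and antiperiodic. Also $|f'|\le1$, $f''$ is bounded, and $|f-\chi f_0|\le1/L$.

Set $f_i=f(T_i,a_i)$ and $Y_\mu=\sum_iQ_{\mu i}f_i$. This is a function of $(\tilde y,s)$. By $\|Q\|\le1$, lemma 1 and (7),
$$\begin{aligned}\mathbb E|\tilde y-Y|^2&\le p-\sum_i\mathbb E[2T_if_i-f_i^2]\\&\le p-\sum_i\mathbb E\big[\chi(b_i)(b_i^2-R_i^2)\big]+O(N/L)+o(N).\end{aligned}$$
We now use the inequalities
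$$\chi(b)(b^2-R^2)\ge2\chi(b)b^2-(b^2+R^2),\qquad \chi(b)b^2\ge2\sqrt\tau\,b-\tau-2b^2/L .$$
We have $\sum_i\mathbb E(b_i^2+R_i^2)=\mathbb E|T'|^2\le p$. Also $\sum_i\mathbb Eb_i=\sqrt\tau\langle Q,X\rangle+o(N)$, by (2) and lemma 1. Therefore
$$\mathbb E|\tilde y-Y|^2\le2p-2\tau\big(2\langle Q,X\rangle-N\big)+O(N/L)+o(N). \tag{8}$$

*Step 2: dependence of $Y_\mu$ on its own label.* Write $Y_\mu=\omega_\mu\tilde y_\mu+\bar Y_\mu$, where $\omega_\mu$ and $\bar Y_\mu$ depend only on $s$ and the other noisy labels. Explicitly,
$$\omega_\mu=\sum_iQ_{\mu i}^2\int_0^1f'(T_i-2vQ_{\mu i}\tilde y_\mu,\,a_i)\,dv. \tag{9}$$
In the $(\mu,i)$ term, replace $(T_i,a_i)$ by $(T_i',b_i)$. Also replace $\tilde y_\mu$ by $\zeta_\mu{\rm sgn}(z_\mu-X_{\mu i}w_i)$, which differs from it with probability $O(\varepsilon)$. The total $L^1$ error is $o(N)$ by lemma 1, because $\sum_\mu Q_{\mu i}^2\le1$ and $f'$ is uniformly continuous on compact sets. Each term is now odd in $w_i$, so
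$$\sum_\mu\mathbb E\omega_\mu=o(N). \tag{10}$$

Split $\omega_\mu=\omega_\mu'+\omega_\mu''$, where $\omega_\mu'$ collects the terms of (9) with $|Q_{\mu i}|\le\sqrt\varepsilon$. Let $\ell_\mu$ be the sum of $Q_{\mu i}^2$ over the other terms. Since $|X_{\mu i}|\le\varepsilon$,
$$|\omega_\mu''|\le\ell_\mu,\qquad \sum_\mu\ell_\mu\le(1+o(1))\|Q-X\|_2^2. \tag{11}$$

We claim that
$$\sum_\mu\mathbb E|\omega_\mu'|=o(N). \tag{12}$$
Put $W_{\mu i}=Q_{\mu i}^2\mathbf 1\{|Q_{\mu i}|\le\sqrt\varepsilon\}$ and $g_i=f'(T_i',b_i)$. Up to a total $L^1$ error $o(N)$ we have $\omega'=Wg$, so it suffices to show that $\mathbb E|Wg|^2=o(N)$. The matrix $\Pi=W^{\rm T}W$ has entries in $[0,\varepsilon]$, and its row and column sums are at most $1$. Since $g_i$ is odd in $w_i$ and $|g_i|\le1$,
$$\mathbb E|Wg|^2\le\sum_{i,j}\Pi_{ij}\,\mathbb E|\partial_ig_j| .$$
Both arguments of $g_j$ are insensitive to $w_i$ under these weights. Indeed, $\|Q\|\le1$ and $|\partial_i\sigma(z_\mu)|\le|X_{\mu i}|/\eta$ give
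$$\sum_{i,j}\Pi_{ij}(\partial_iT_j')^2\le\varepsilon p/\eta^2=o(N).$$
By (4) and lemma 1,
$$\sum_{i,j}\Pi_{ij}\mathbb E|\partial_ib_j|\le\sum_j\mathbb E|b_j-a_j|+O(\varepsilon/\eta)\sum_{\mu,j}|Q_{\mu j}X_{\mu j}|=o(N).$$
Tightness of $(T_j',b_j)$ and continuity of $f'$ now prove (12).

*Step 3: comparison.* Given $s$ and the other noisy labels, $\tilde y_\mu-Y_\mu$ has variance
$$(1-\omega_\mu)^2(1-m_\mu^2)\ge1-m_\mu^2-2\omega_\mu+2\omega_\mu m_\mu^2 .$$
By (10)–(12) and $r_\mu\le\tau/3$, it follows that
$$\mathbb E|\tilde y-Y|^2\ge p-\sum_\mu r_\mu-\frac{2\tau}3\|Q-X\|_2^2-o(N).$$
Compare this with (8), letting $N\to\infty$ and then $L\to\infty$. ∎

### 3.4. A linear predictor

Bound (6) is weak when $X$ is far from orthogonal. In that case the labels are predictable by linear regression. Let $\Sigma=XX^{\rm T}$, with eigenvalues $d_1^2,\dots,d_p^2$, where $d_k\ge0$. Let $C=\mathbb Eyy^{\rm T}$.

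We first need the arcsine law in trace norm:
$$\|C-\theta\arcsin\Sigma\|_1=o(N), \tag{13}$$
where $\arcsin$ acts entrywise.

To prove (13), approximate ${\rm sgn}$ to accuracy $\beta<1$ in Gaussian $L^2$ by a finite Hermite sum $\sum_kc_k{\rm He}_k$. Put
$$V_\mu=\sum_kc_k\,k!\,e_k(X_{\mu1}w_1,\dots,X_{\mu N}w_N),$$
where $e_k$ is the elementary symmetric polynomial. For binary and for standard Gaussian $w$, the second power sum of these arguments tends to $1$ and the higher ones tend to $0$, in every $L^q$ with $q<\infty$. Newton's identities then give $k!e_k-{\rm He}_k(z_\mu)\to0$ in $L^2$.

By the central limit theorem, $\mathbb E(y_\mu-V_\mu)^2\le\beta^2+o(1)$ under both laws, uniformly in $\mu$. Thus $\|\mathbb Eyy^{\rm T}-\mathbb EVV^{\rm T}\|_1\le O(\beta N)+o(N)$ under both. The matrix $\mathbb EVV^{\rm T}$ is the same for the two laws, because $V$ is multilinear. For Gaussian $w$ one has $\mathbb Eyy^{\rm T}=\theta\arcsin\Sigma$. Letting $\beta\to0$ proves (13).

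Let $\Gamma$ be the matrix absolute value of the difference in (13). After deleting $o(N)$ labels and passing to principal submatrices, we have
$$\pm(C-\theta\arcsin\Sigma)\preceq\Gamma,\qquad \max_\mu\Gamma_{\mu\mu}=o(1). \tag{14}$$
This property survives further deletions.

Put $\psi(a)=a-\log(1+a)$ and $\tau_0=0.56$.

**Lemma 3.** *If (14) holds and $r_\mu(1)\le0.18$ for all $\mu$, then*
$$\int_0^{\tau_0}\frac{d\tau}{2\tau}\sum_\mu r_\mu\ \ge\ 0.41\sum_k\psi\Big(\frac{d_k^2-1}2\Big)-o(N).$$

*Proof.* No label is a linear function of the others, so $C$ is invertible. Put $A'=C-I$ and $K=(I+\rho^2A')^{-1}$. Linear regression of $\tilde y_\mu$ on the other noisy labels has mean square error $1/K_{\mu\mu}$. Hence $1/K_{\mu\mu}\ge1-r_\mu\ge0.82$, and
$$r_\mu\ge1-1/K_{\mu\mu}\ge0.82\,(K_{\mu\mu}-1).$$
Since ${\rm tr}A'=0$, the integral in the lemma is at least $0.41\,{\rm tr}\,\psi(\tau_0A'/\theta)$.

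Define
$$M=\tfrac12(\Sigma-I),\qquad Z=\psi'(M)=(\Sigma-I)(\Sigma+I)^{-1},\qquad A=\theta\arcsin\Sigma-I .$$
Then $\|Z\|\le1$. Convexity of ${\rm tr}\,\psi$ and (14) give
$${\rm tr}\,\psi(\tau_0A'/\theta)\ge{\rm tr}\,\psi(M)+\langle Z,\tau_0A/\theta-M\rangle-o(N).$$
It remains to show that the inner product is nonnegative for large $N$.

Let $\nu$ be the spectral measure of $A'$ at coordinate $\mu$. It has mean zero, so
$$\Big(\int|a|\,d\nu\Big)^2\le\int\frac{a^2}{1+a}\,d\nu\int(1+a)\,d\nu=(C^{-1})_{\mu\mu}-1\le\frac{0.18}{0.82}.$$
Thus $P=|A'|+\Gamma$ satisfies $\pm A\preceq P$, and $P_{\mu\mu}\le0.47$ for large $N$.

Apply the function $t/\sin t-1$ entrywise to $A/\theta$, and call the result $B$. Its entries are nonnegative, and
$$A/\theta=(\Sigma-I)+B\circ(\Sigma-I).$$
Put $J=Z(\Sigma-I)\succeq0$, so that $\Sigma-I=2Z+J$. By the Schur product theorem, $\pm A^{\circ n}\circ J\preceq P^{\circ n}\circ J$, whence $\|A^{\circ n}\circ J\|_1\le0.47^n\,{\rm tr}J$. The function $t/\sin t-1$ has nonnegative Taylor coefficients and is less than $0.1$ at $t=0.47/\theta$. Therefore $\|B\circ J\|_1\le0.1\,{\rm tr}J$, and
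$$\begin{aligned}\langle Z,\tau_0A/\theta-M\rangle&=(\tau_0-\tfrac12){\rm tr}J+2\tau_0\langle Z,B\circ Z\rangle+\tau_0\langle Z,B\circ J\rangle\\&\ge(0.06-0.056)\,{\rm tr}J\ge0 .\qquad∎\end{aligned}$$

### 3.5. Bound on the critical ratio

**Theorem 1.** *There is an absolute constant $\varepsilon_0>0$ such that every $\varepsilon_0$-dense pattern matrix satisfies*
$$\Phi\le0.6041\,\alpha+0.0767 .$$
*In particular, $S\ge2\times10^{-4}$ whenever $\alpha\le1.02$, so such patterns do not allow perfect learning in this range.*

*Proof.* Otherwise there is a sequence of counterexamples with $\varepsilon\to0$. Along it $N\ge\varepsilon^{-2}\to\infty$, and $p\le2N$ because $\Phi\le\log2$.

Delete $o(N)$ labels to obtain (14). Then repeatedly delete any label whose entropy, given $s$ and the other remaining labels, is at most $\log2-0.09$. By the chain rule, each such deletion lowers the deficit conditional on $s$ by at least $0.09$. By Pinsker's inequality the $p'$ surviving labels have $r_\mu(1)\le0.18$, and hence $r_\mu(\rho)\le0.18\rho^2\le\tau/3$. Lemmas 2 and 3 therefore apply to the surviving matrix.

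Choose $Q$ with the singular vectors of this matrix and with singular values $\min\{1,4d_k\}$. Since $\sum_kd_k^2=p'$,
$$2\langle Q,X\rangle-\tfrac13\|Q-X\|_2^2=2p'-\sum_{k=1}^{p'}\mathcal L(d_k),\qquad \mathcal L(d)=\begin{cases}1-4d^2,&d\le\frac14,\\ \frac43(1-d)^2,&d\ge\frac14.\end{cases}$$

We check that $\mathcal L(d)\le\frac{16}3\psi\big(\frac{d^2-1}2\big)$. For $d\le\frac14$, this follows from the tangent bound $\psi\big(\frac{d^2-1}2\big)\ge\log2-\frac12-\frac{d^2}2$. For $d\ge\frac14$, it follows from
$$\psi\Big(\frac{d^2-1}2\Big)=\int_1^d(v-1)\frac{v(1+v)}{1+v^2}\,dv\ge\int_1^d(v-1)\min\{v,1\}\,dv\ge\frac{(1-d)^2}4 .$$

In (5), use lemma 3 on $[0,\tau_0]$ and lemma 2 on $[\tau_0,\theta]$. The error in (6) is uniformly $O(N)$, so its integral is $o(N)$ by dominated convergence. Put
$$c_2=\theta-\tau_0=0.07661\ldots,\qquad c_1=2c_2-\tfrac12\log(\theta/\tau_0)=0.08912\ldots$$
The conditional deficit of the surviving labels is at least
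$$c_1p'-c_2N+\Big(0.41-\tfrac{16}3c_2\Big)\sum_k\psi\Big(\frac{d_k^2-1}2\Big)-o(N).$$
The coefficient in parentheses is positive, and $c_1<0.09$. Restoring the deleted labels and using $H(s)=o(N)$, we obtain
$$H(y)\le(\log2-c_1)p+c_2N+o(N).$$
Since $\log2-c_1<0.6041$ and $c_2<0.0767$, this is a contradiction. ∎

### 3.6. Structure of designs near the counting bound

We now drop the density assumption. Two published results are needed.

* **Critical index lemma** [12, 13]. For each $\varepsilon>0$ there is $k(\varepsilon)$ with the following property. Order the coefficients of a threshold function on $\{\pm1\}^N$ by decreasing modulus. Either the function differs with probability at most $\varepsilon$ from a function of the first $k(\varepsilon)$ variables, or removing some initial segment of at most $k(\varepsilon)$ coefficients leaves a nonzero $\varepsilon$-dense vector.
* **Marton's inequality** [14]. A law on $\{\pm1\}^p$ with deficit $\Delta$ can be coupled to the uniform law with expected Hamming distance at most $\sqrt{p\Delta/2}$.

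**Theorem 2.** *For every $\beta>0$ there are $k<\infty$ and $\delta>0$ with the following property. Let $X$ be any pattern matrix with $p\le2N$ and $H(y)\ge p\log2-\delta N$. Then all but at most $\beta N$ labels differ with probability at most $\beta$ from a function of $k$ weights.*

Perfect learning with $\alpha\to1$ gives $H(y)=p\log2-o(N)$, so the conclusion then holds for every $\beta$ once $N$ is large.

*Proof.* Suppose not, and keep only the offending labels. We obtain a sequence with $\beta N\le p\le2N$ and deficit $o(N)$. Every label differs with probability more than $\beta$ from every function of $k_N$ weights, where $k_N\to\infty$ and hence $N\to\infty$.

*Step 1: heads and tails.* Order the positions in each row by decreasing $|X_{\mu i}|$. Let $G=\mathbb Eyw^{\rm T}$, whose rows have norm at most $1$. Let $G^{(k)}$ be its restriction to the first $k$ positions of each row.

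Along a subsequence, $N^{-1}\|G^{(k)}\|_2^2\to\gamma_k$ for every $k$, with $\gamma_k\uparrow\gamma_\infty$. Lowering $k_N$ if necessary, while keeping $k_N\to\infty$, we may assume that $N^{-1}\|G^{(k_N)}\|_2^2\to\gamma_\infty$. The critical index lemma now gives the form (1), with $\varepsilon\to0$ and heads of size at most $k_N$.

Chebyshev's inequality gives
$$\beta\le\mathbb P(y_\mu\ne{\rm sgn}\,h_\mu)\le\mathbb P\big(|h_\mu|\le\sqrt{2/\beta}\big)+\beta/2 .$$
Thus the $\lambda_\mu$ in (2) are bounded below by a positive constant. Put $\hat F_{\mu i}=\lambda_\mu F_{\mu i}$. By (2)–(4) and Bessel's inequality, the restriction of $G$ to tail positions is within $o(\sqrt N)$ of $\hat F$ in Frobenius norm.

*Step 2: choice of $Q$.* By (3), the deficit conditional on $s$ is $o(N)$. Apply Marton's inequality for each value of $s$. This gives a uniform vector $u\in\{\pm1\}^p$, **independent of $s$**, with $\mathbb E|y-u|^2=o(N)$. The matrix $G'=\mathbb Euw^{\rm T}$ has $\|G'\|\le1$ and $\|G-G'\|_2^2=o(N)$.

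Obtain $Q_k$ from $G'$ by setting to zero those head entries that lie among the first $k$ positions of their row. The removed matrix has at most $k$ nonzero entries per row and column norms at most $1$, so its norm is at most $\sqrt k$. Hence
$$\|Q_k\|\le1+\sqrt k,\qquad \limsup_NN^{-1}\|Q_k-\hat F\|_2^2\le\gamma_\infty-\gamma_k .$$
Letting $k$ grow sufficiently slowly with $N$, we obtain $Q$ such that
$$\|Q-\hat F\|_2^2=o(N),\qquad \eta\|Q\|^2\to0,\qquad \|Q\|^2\,\mathbb E|y-u|^2=o(N).$$
Take $\rho=1$, so that $T=Q^{\rm T}y$. Then
$$\mathbb E|T-\hat F^{\rm T}u|^2=o(N), \tag{15}$$
and the hypotheses of lemma 1 hold.

*Step 3: contradiction.* By (2), the average of $\mathbb Ea_i$ over $i$ is $N^{-1}\sum_\mu\lambda_\mu^2+o(1)$. It is therefore at least some $c>0$ for large $N$. Let $i$ be uniformly random. By lemma 1, $b_i$ is bounded in $L^2$ and $a_i-b_i\to0$ in $L^1$. Hence $\mathbb P(a_i\ge c/2)$ stays bounded away from zero.

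Choose a continuous $\chi:\mathbb R\to[0,1]$ that vanishes for $a\le c/4$ and equals $1$ for $a\ge c/2$. Put
$$g(t,a)=\chi(a)\cos\frac{\pi t}{2a}.$$
This function is antiperiodic, so $\mathbb Eg(T_i,a_i)\to0$ by lemma 1.

On the other hand, $g$ is Lipschitz in $t$, so (15) lets us replace $T_i$ by $(\hat F^{\rm T}u)_i$. The variable $a_i$ is a function of $(i,s)$, and $u$ is independent of $s$. With $v_i=\sum_\mu\hat F_{\mu i}^2$, and since $|\hat F_{\mu i}|\le\varepsilon$,
$$\mathbb Eg(T_i,a_i)=\mathbb E\Big[\chi(a_i)\prod_\mu\cos\frac{\pi\hat F_{\mu i}}{2a_i}\Big]+o(1)=\mathbb E\Big[\chi(a_i)e^{-\pi^2v_i/(8a_i^2)}\Big]+o(1).$$
The average of $v_i$ is at most $2$, so $v_i$ is tight. The last expectation is therefore bounded away from zero, a contradiction. ∎

## 4. Examples

### 4.1. Randomly oriented and binary patterns

Let $X=MV$, where $V$ is a Haar orthogonal matrix independent of $w$, and $M$ is any fixed matrix with $O(N)$ nonzero rows. Each normalized row of $X$ is uniform on the sphere. Hence $X$ is $O(\sqrt{\log N/N})$-dense with high probability. Theorem 1 thus covers every spectrum considered in [3], with an arbitrary left basis. It also covers every $\pm1$ pattern matrix for large $N$, Hadamard matrices included.

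The smallest critical ratio attainable with dense patterns is therefore at least $1.02$. The replica prediction of [3], which we have not used, would place it at no more than about $1.101$.

### 4.2. Small pattern ratios

For spherical weights, orthonormal patterns give $\Phi=\alpha\log2$ for all $\alpha\le1$ [3]. For binary weights this fails at every positive ratio. Given any $k$ weights, an $\varepsilon$-dense label is nearly unbiased once $k\varepsilon$ is small. Theorem 2 therefore implies that, for each $\alpha\in(0,1]$, all sufficiently dense designs satisfy
$$\Phi\le\alpha\log2-\delta(\alpha),\qquad \delta(\alpha)>0 .$$

### 4.3. Local and adaptive patterns

The conclusion of theorem 2 cannot be strengthened to $k=1$. Take the three patterns
$$(-1,1,1),\qquad(1,-1,1),\qquad(1,1,-1).$$
The map $w\mapsto y$ fixes $\pm(1,1,1)$ and reverses the other six vectors, so it is a bijection. Direct sums of this design attain $\alpha=1$, although every label is a majority of three signed weights.

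It is also essential that the patterns be fixed in advance, as a standard bisection argument shows. Let $N$ be odd, and move from a $\pm1$ pattern to its negative one coordinate at a time. Bisection finds two adjacent patterns with opposite labels in $O(\log N)$ queries. The positive one, $x$, satisfies $x\cdot w=1$. Reversing its $i$th entry gives the field $1-2x_iw_i$, whose sign reveals $w_i$. Thus $N+O(\log N)$ adaptively chosen dense patterns suffice.

## 5. Summary

We have shown that the gap between perfect learning and the counting bound is not an artefact of random patterns. For a uniform binary teacher, sufficiently dense patterns fixed in advance require more than $1.02$ examples per weight. Among all fixed designs, only those whose labels are essentially local can approach one example per weight.

The constant $1.02$ is not optimized, and our limiting arguments do not give numerical values for $\varepsilon_0$, $k$ or $\delta$. Whether the orthogonalized ensemble of [3] has the smallest critical ratio among all dense designs is not settled by these arguments.
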